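# The exact price of small batches in inverse Hessian-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions require the product $(H+\lambda)^{-1}g$. Stochastic solvers such as LiSSA are often run several times and averaged, but Klochkov & Liu (2024) observed that averaging does not make up for a small batch. We determine what repetition can achieve for *any* solver. The data are Gaussian, the dimension $N$ grows in proportion to the batch size $B$, local computation is unrestricted, and $o(N^2)$ bits may be passed between batches. With $R$ workers and $S$ rounds of communication, the optimal squared error is $R^{-\min(1,S\omega)+o(1)}$, where $\omega$ is a harmonic measure determined by the spectrum. We have $\omega=1$ exactly when $B\ge \mathrm{Tr}\,H^2(H+\lambda)^{-2}$ asymptotically. Below this batch size, $\lceil 1/\omega\rceil$ rounds are necessary and sufficient for the rate $R^{-1+o(1)}$. For one round with one batch per worker, we find the exact optimal error for every $R$ and show that plain averaging attains it.

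## 1 Introduction

Attributing a prediction to training data with influence functions comes down to a linear system. Its matrix is the damped Hessian of the training loss, which is too large to store and is observed only through random batches.

Koh & Liang (2017) solve this system with LiSSA (Agarwal et al., 2017) and average several independent runs. Klochkov & Liu (2024) show how to choose the step size, the batch size and the number of steps from the trace and the largest eigenvalue of the Gauss-Newton Hessian. One of their findings is that the batch cannot be too small, even though the expected iterate converges for every batch size. In their experiment, ten averaged runs with batch size 10 converge more slowly than one run with batch size 100. This leaves open whether the limitation belongs to LiSSA or to the problem itself.

Better ways to average have been studied for distributed Newton methods. Dereziński & Mahoney (2019) weight the runs by determinants. Dereziński et al. (2020) remove the bias of a sampled inverse by reducing its damping, which requires a batch larger than $\mathrm{Tr}\,H(H+\lambda)^{-1}$. Negative damping extends this range down to $\mathrm{Tr}\,H^2(H+\lambda)^{-2}$ (LeJeune et al., 2024). A recent preprint studies finite-time solves for still smaller sketches and shows that positive mixtures of shifted inverses remain biased there (arXiv:2612.31865). These results concern particular estimators.

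The closest lower bounds that we know of address other models. Arjevani & Shamir (2015) bound the number of rounds for adversarially chosen quadratics under a span assumption, and they drop that assumption for a single round. Woodworth et al. (2018, 2021) treat worst-case convex functions with oracle access. Dereziński et al. (2026) count exact matrix-vector products. Sharan et al. (2019) and Dagan et al. (2019) prove memory lower bounds for a single stream.

In this paper we consider independent samples and arbitrary algorithms. We first prove a lower bound for every pattern of communication between batches (Theorem 1). The pattern enters only through the number of products of sampled Hessians that can be formed by passing vectors along it. For one round, the bound is exact, including the constant. We then find the optimal exponent in $R$ for every number of rounds (Theorem 2). It is attained by a Hessian-free method whose number of rounds does not grow with the accuracy.

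## 2 Background and notation

A batch consists of $B$ independent vectors $x\sim\mathcal N(0,H)$ in $\mathbb R^N$, and its Hessian is $\tilde H=B^{-1}\sum xx^\top$. This is the logistic model from the counter-example of Klochkov & Liu, with Gaussian inputs. It satisfies their condition (C.1) with $C=2$.

The algorithm knows the eigenvalues $\lambda_1,\dots,\lambda_N$ of $H$. The eigenbasis is unknown and Haar distributed. Given a damping parameter $\lambda>0$ and an independent vector $g\sim\mathcal N(0,I)$, the target and the error are
$$u^\star=\phi^\star(H)g,\qquad \phi^\star(s)=\frac1{s+\lambda},\qquad \mathrm{Err}=\frac1N\,\mathbb E\|\hat u-u^\star\|^2 .$$
A lower bound for this average is also a lower bound for the worst case.

**Schedules.** We describe computation by a graph, as in Woodworth et al. (2018). A *schedule* is a finite directed acyclic graph in which each node reads one of finitely many independent batches. Several nodes may read the same batch. A node sees its whole batch, the vector $g$, a shared random seed and the messages of its ancestors. It then writes a message of fixed length by an arbitrary measurable rule. The output $\hat u$ is an arbitrary function of $g$, the seed and all messages. We write $M$ for the total number of bits in the messages.

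Call a word $w=(w_1,\dots,w_k)$ of batch labels *admissible* if it is read by a sequence of nodes in which each node equals, or is an ancestor of, the preceding one. These words index the products $\tilde H_{w_1}\cdots\tilde H_{w_k}g$ that can be computed by passing vectors. Let $\zeta_k$ be the number of admissible words of length $k$.

**Workers, rounds and steps.** In the $(R,S,T)$ schedule, $R$ workers with disjoint data run for $S$ rounds. In each round, each worker makes $T$ consecutive steps and reads one batch per step, either a fresh one or one it has read before. All messages become public at the end of the round. LiSSA with $R$ repetitions has $S=1$. Distributed optimization with a fixed local dataset has $T=1$.

An admissible word is determined by a monotone sequence of times and a choice of one worker per round. Hence, for every $\theta\in(0,1)$,
$$\zeta_1\le RST,\qquad \zeta_k\le R^S\binom{ST+k-1}{k}\le R^S(1-\theta)^{-ST}\theta^{-k}.\tag{1}$$

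**Asymptotic regime.** We fix the schedule and let $N\to\infty$ so that
$$\boxed{\;N/B\to c>1,\qquad \tfrac1N\textstyle\sum_i\delta_{\lambda_i}\to\nu,\qquad M=o(N^2).\;}\tag{A}$$
The eigenvalues are positive and lie in an interval $E=[a,b]$ with $a\ge0$. We assume that $\nu$ has a density on $E$ that is at least a positive constant times the distance to $\{a,b\}$. This includes truncated power laws and spectra with square-root edges. We write $\mathcal E(R,S,T)$ for the infimum of $\liminf_N\mathrm{Err}$ over algorithms that follow the $(R,S,T)$ schedule.

Some restriction on $M$ is needed. With $O(N^2\log N)$ bits, the workers can pool their Hessians and obtain error $O(1/R)$.

**Divided differences.** Let $\phi[s_0,\dots,s_k]=\sum_j\phi(s_j)/\prod_{l\ne j}(s_j-s_l)$. For $\phi\in L^2(\nu)$ and $k\ge1$, set
$$\phi^{[k]}(s_0,\dots,s_k)=\sqrt{s_0}\,s_1\cdots s_{k-1}\sqrt{s_k}\;\phi[s_0,\dots,s_k],\qquad \mathcal V_c(\phi)=\sum_{k\ge1}c^k\|\phi^{[k]}\|^2 .$$
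Norms of functions are taken in $L^2$ of the appropriate power of $\nu$, and they may be infinite.

## 3 Optimal error and choice of hyperparameters

Our first result reduces every algorithm to a function of one real variable. All proofs are postponed to the appendix.

**Theorem 1.** *Under (A), every sequence of algorithms that follows a given schedule satisfies*
$$\liminf_{N\to\infty}\mathrm{Err}\;\ge\;\inf_{\phi\in L^2(\nu)}\Big\{\|\phi-\phi^\star\|^2+\sum_{k\ge1}\frac{c^k}{\zeta_k}\|\phi^{[k]}\|^2\Big\}.\tag{2}$$
*For $S=T=1$ the bound is exact:*
$$\mathcal E(R,1,1)=\inf_\phi\big\{\|\phi-\phi^\star\|^2+\mathcal V_c(\phi)/R\big\}.$$
*This value is attained by a plain average $R^{-1}\sum_r\psi_N(\tilde H_r)g$, for suitable polynomials $\psi_N$ and batch sizes $B=(1+o(1))N/c$.*

The first term of (2) is a bias, and the series is a sampling error. Compare $R$ separate batches of size $B$ with one batch of size $RB$. The $k$-th term has weight $c^k/R$ in the first case and $c^k/R^k$ in the second. The weights agree for $k=1$, which is the sampling error of a single Hessian-vector product. At higher orders, separate runs lose a factor $R^{k-1}$, and no rule for combining their messages recovers it. For $R=1$, we obtain the optimal shrinkage risk of Ledoit & Péché (2011).

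The proof is a higher-order Cramér–Rao argument in the manner of Bhattacharyya (1946). Its main step shows that the output is asymptotically orthogonal to every inadmissible product. This step is a Gaussian analogue of pointer chasing (Nisan & Wigderson, 1993).

For the $(R,S,T)$ schedule, the series in (2) is finite only when $\phi$ is holomorphic in
$$\Omega=\Omega_c=\{z\in\mathbb C:\;cD(z)>1\},\qquad D(z)=\int\frac{s^2}{|z-s|^2}\,d\nu(s).$$
Regions of this form are familiar from free convolution (Biane, 1997). The region contains $E$ and grows as the batch shrinks. Let $\lambda_c>0$ solve $cD(-\lambda_c)=1$, which is the limiting form of
$$\mathrm{Tr}\,H^2(H+\lambda_c)^{-2}=B .$$
If $\lambda<\lambda_c$, the pole of $\phi^\star$ lies inside $\Omega$, and the bias cannot be removed at finite variance. The resulting trade-off is governed by
$$\omega=\mathbb P\big(\text{planar Brownian motion from }-\lambda\text{ leaves }\Omega\text{ before hitting }E\big).$$
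Thus $\omega=1$ for $\lambda\ge\lambda_c$, and $0<\omega<1$ otherwise.

**Theorem 2.** *Assume (A). Fix $S\ge1$, and let $R\to\infty$ with $T=o(\log R)$. Then*
$$\mathcal E(R,S,T)=R^{-\min(1,\,S\omega)+o(1)}.$$
*The upper bound uses only Hessian-vector products and messages of $O(\log R)$ vectors.*

Independent runs therefore converge at the rate $R^{-\omega}$, and no fixed number of additional steps changes the exponent. Each round of communication adds exactly $\omega$ to the exponent until it reaches one. Harmonic measure appears for the same reason as in numerical analytic continuation (Trefethen, 2020). It can be estimated within a factor of two from $\lambda_c$ alone.

**Corollary 1.** *If $a=0$ and $\lambda\le\lambda_c\le b$, then*
$$\frac2\pi\sqrt{\lambda/\lambda_c}\;\le\;\omega\;\le\;\frac4\pi\sqrt{\lambda/\lambda_c}.$$

For example, take $\lambda=\lambda_c/100$. Asymptotically, each halving of the root mean squared error then multiplies the required number of independent runs by more than $5\times10^4$. The number of rounds needed to restore the exponent one lies between 8 and 16.

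**Remark 1.** The limit in $N$ is taken first, so the results describe a number of workers that is small compared with the dimension. The lower bounds apply to any class of distributions that contains the Gaussian ones. The upper bounds are proved for Gaussian data and use knowledge of $\nu$. We do not claim that the constant in (2) is attained for general schedules.

## 4 Attaining the optimal rate

The building block is an asymptotically unbiased estimate of a polynomial in $H$ from one batch. Such estimates go back at least to Mestre (2008), and Kong & Valiant (2018) combine unbiased polynomial estimates with an approximation of the inverse. We need their exact variance.

**Lemma 1.** *For every real polynomial $\phi$, there are a polynomial $\psi$ of the same degree and a polynomial $v_\phi$ such that, in operator norm,*
$$\mathbb E\psi(\tilde H)-\phi(H)\to0,\qquad \mathbb E\big(\psi(\tilde H)-\phi(H)\big)^2-v_\phi(H)\to0 .$$
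*Moreover, $\int v_\phi\,d\nu=\mathcal V_c(\phi)$. For every contour $\Gamma$ surrounding $\overline\Omega$, we have $\max_Ev_\phi\le C_\Gamma\max_\Gamma|\phi|^2$.*

We say that a group of workers *applies* $\phi$ to a public vector if each worker multiplies the vector by its own $\psi(\tilde H)$ and the results are averaged.

Choose a polynomial $q$ with $q(-\lambda)=1$ that is small on $E$, and put $p(s)=(1-q(s)^S)/(s+\lambda)$. Then
$$\sum_{j=0}^{J-1}p\,q^{Sj}=(1-q^{SJ})\,\phi^\star.\tag{3}$$
Split the workers into $S$ groups of size $\lfloor R/S\rfloor$, one group per round. Keep $J$ vectors, indexed by $j=0,\dots,J-1$ and all initially equal to $g$. The first group applies $pq^j$ to vector $j$, and each later group applies $q^j$ to it. The output is the sum of the $J$ vectors.

Every term of (3) is thus divided evenly among the rounds. The noise introduced in one round is multiplied by the small factors $q^j$ from all the others. Appendix A.5 specifies $q$ and $J$.

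## 5 What is the role of repetitions?

Theorem 2 concerns large $R$ at fixed damping. Theorem 1 also limits every finite choice of the hyperparameters. Suppose that $a=0$ and that the density of $\nu$ is bounded above and away from zero near the origin. Then $\|\phi^\star\|^2$ is of order $1/\lambda$, so relative accuracy $\varepsilon$ corresponds to an error of order $\varepsilon^2/\lambda$.

**Corollary 2.** *In this setting, there is a constant $C=C(\nu,c)$ such that for all $\lambda,\varepsilon\le1/C$ and all $R,S,T$,*
$$\mathcal E(R,S,T)<\frac{\varepsilon^2}{\lambda}\quad\Longrightarrow\quad S\,(T+\log R)\;\ge\;\frac{\log(1/\varepsilon)}{C\sqrt\lambda}.$$

In this requirement, $R$ repetitions count as $\log R$ steps. Independent runs that are much shorter than $\lambda^{-1/2}$ steps must be repeated exponentially many times in $\lambda^{-1/2}$, even for a small constant relative error. The case $R=S=1$ is a memory–sample trade-off of the type that Sharan et al. (2019) conjectured for regression, here with the condition number fixed as $N$ grows.

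## 6 Conclusion

For Gaussian data in proportional dimension, the failure of averaging to replace a large batch is shared by every solver that passes $o(N^2)$ bits. The threshold is $\mathrm{Tr}\,H^2(H+\lambda)^{-2}$. Below it, a single harmonic measure determines both the value of repetition and the number of rounds that recovers the full rate.

Our results are theoretical, and we have not tested them on trained networks. Two natural next questions are the exact constant for general schedules and the effect of dependent tokens within a batch.

## A Postponed proofs

### A.1 Proof of the lower bound in Theorem 1

Let the algorithm first rotate $g$ and all samples by a Haar matrix drawn from the shared seed, and rotate its output back at the end. The new algorithm is equivariant and follows the same schedule. Its error at the fixed matrix $H=\mathrm{diag}(\lambda_i)$ equals the original $\mathrm{Err}$. By projecting the output onto a ball, we may also assume $\|\hat u\|\le\|g\|/\lambda$.

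Index the samples of all batches by $\alpha$, and write $x_{\alpha i}=\sqrt{\lambda_i}Z_{\alpha i}$ with independent standard Gaussian $Z_{\alpha i}$. For indices $\mathbf i=(i_0,\dots,i_k)$ with distinct eigenvalues and for samples $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$, define the Hermite polynomial
$$\mathrm{He}_{\mathbf i\boldsymbol\alpha}=Z_{\alpha_1i_0}\prod_{j=1}^{k-1}\big(Z_{\alpha_ji_j}Z_{\alpha_{j+1}i_j}-\delta_{\alpha_j\alpha_{j+1}}\big)\,Z_{\alpha_ki_k}.$$
Put $\phi_i=\mathbb E[\hat u_ig_i]$. Let $\phi_N^{[k]}(\mathbf i)$ be the weighted divided difference of Section 2, formed from the values $\phi_{i_j}$ at the nodes $\lambda_{i_j}$.

**Lemma 2.** *We have $\phi_N^{[k]}(\mathbf i)=\sum_{\boldsymbol\alpha}\mathbb E[\hat u_{i_0}\,\mathrm{He}_{\mathbf i\boldsymbol\alpha}\,g_{i_k}]$.*

*Proof.* Let $\Phi(H')=\mathbb E[\hat ug^\top]$ when the samples have covariance $H'\succ0$. The map $\Phi$ is smooth, since the output is bounded by $\|g\|/\lambda$, and it is equivariant. Reflections along eigenvectors show that $\Phi(H')$ is diagonal in an eigenbasis of $H'$. In particular, it commutes with $H'$.

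Take $H'=H+\sum_{j=1}^kt_j(e_{i_{j-1}}e_{i_j}^\top+e_{i_j}e_{i_{j-1}}^\top)$. The $(i_0,i_k)$ entry of the commutator gives
$$(\lambda_{i_0}-\lambda_{i_k})\Phi_{i_0i_k}=t_k\Phi_{i_0i_{k-1}}-t_1\Phi_{i_1i_k}.$$
Let $d(i_0,\dots,i_k)=\partial_{t_1}\cdots\partial_{t_k}\Phi_{i_0i_k}|_{t=0}$, with $d(i)=\phi_i$. Differentiating the last display yields
$$(\lambda_{i_0}-\lambda_{i_k})\,d(i_0,\dots,i_k)=d(i_0,\dots,i_{k-1})-d(i_1,\dots,i_k).$$
This is the recursion that defines divided differences.

On the joint Gaussian density of the samples, $\partial_{t_j}$ acts as $\sum_\alpha\partial_{x_{\alpha i_{j-1}}}\partial_{x_{\alpha i_j}}$. At $t=0$, the product of these $k$ operators multiplies the density by
$$\sum_{\boldsymbol\alpha}\mathrm{He}_{\mathbf i\boldsymbol\alpha}\Big/\big(\sqrt{\lambda_{i_0}}\,\lambda_{i_1}\cdots\lambda_{i_{k-1}}\sqrt{\lambda_{i_k}}\big).$$
Integrating against $\hat u_{i_0}g_{i_k}$ proves the claim. ∎

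Write $\boldsymbol\alpha\in w$ if sample $\alpha_j$ belongs to batch $w_j$ for each $j$. The next lemma is the only place where the bound on $M$ is used.

**Lemma 3.** *Let $I_0,\dots,I_k$ be disjoint sets of indices, and let $w$ be an inadmissible word. Then*
$$\frac1{NB^k}\sum_{\mathbf i\in I_0\times\dots\times I_k}\ \sum_{\boldsymbol\alpha\in w}\mathbb E[\hat u_{i_0}\,\mathrm{He}_{\mathbf i\boldsymbol\alpha}\,g_{i_k}]\to0 .$$

*Proof.* Let $G_{r,j}$ be the block of $Z/\sqrt B$ with rows in batch $r$ and columns in $I_j$. These blocks are independent. The quantity in the lemma equals $\mathbb E\langle\hat u_{I_0}/\sqrt N,v_1\rangle$, where
$$v_1=G_{w_1,0}^\top\prod_{j=1}^{k-1}\Big(G_{w_j,j}G_{w_{j+1},j}^\top-\delta_{w_jw_{j+1}}\tfrac{|I_j|}BI\Big)\,G_{w_k,k}\;\frac{g_{I_k}}{\sqrt N}.$$

Split $w$ into maximal constant stretches, with labels $r_1,\dots,r_L$. Cut the product between the two Gaussian blocks at each change of label. This gives
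$$v_l=G_l^\top P_l\,v_{l+1}\quad(1\le l\le L),\qquad v_{L+1}=g_{I_k}/\sqrt N .$$
Here $G_l$ is the first block of stretch $l$, and $P_l$ is a function of other blocks of batch $r_l$. The block $G_l$ does not occur in $P_l$ or in $v_{l+1}$.

*Tracing the schedule backwards.* Let $U_0$ be the set of all nodes. Let $U_l$ consist of the strict ancestors of those nodes in $U_{l-1}$ that read batch $r_l$. Each $U_l$ is closed under taking ancestors.

Suppose that $U_{l-1}$ contained a node reading $r_l$ for every $l\le L$. Starting from such a node for $l=L$ and following the definition, we would find a chain of nodes that makes $w$ admissible. Hence there is an index $l^*$ such that no node of $U_{l^*-1}$ reads $r_{l^*}$.

*Coupling.* Let $\mathcal F_l$ be generated by $g$, the seed, all data outside $G_l$, and the messages of $U_{l-1}$. Given $\mathcal F_l$, the block $G_l$ has its Gaussian law $\gamma$ conditioned on a set $\mathcal K_l$. By induction along the graph, $\mathcal K_l$ is the set of values for which each node of $U_{l-1}$ reading $r_l$ reproduces its message when given the same incoming messages. Therefore $\mathcal K_l$ is determined by $g$, the seed, batch $r_l$ and the messages of $U_l$.

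The messages take at most $2^M$ values, so $\mathbb E\log(1/\gamma(\mathcal K_l))\le M\log2$. Talagrand's inequality (Talagrand, 1996) states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian measure. Using the optimal coupling conditionally on $\mathcal F_l$, we can write
$$G_l=\tilde G_l+\Delta_l,\qquad \mathbb E\|\Delta_l\|_F^2\le 2M\log 2/B=o(N),$$
where $\tilde G_l\sim\gamma$ is independent of $\mathcal F_l$. Define
$$Q_0=\hat u_{I_0}\hat u_{I_0}^\top/N,\qquad Q_l=P_l^\top\,\mathbb E[\Delta_l\Delta_l^\top\mid\mathcal F_l]\,P_l .$$
For $l\ge1$, the matrix $Q_l$ is a function of $\mathcal K_l$ and $P_l$. Since $r_{l+1}\ne r_l$, it is $\mathcal F_{l+1}$-measurable. The matrix $Q_0$ is $\mathcal F_1$-measurable. In addition, $\mathrm{Tr}\,Q_l/B\to0$ in probability for every $l$. Finally, $Q_{l^*}=0$, because $\mathcal K_{l^*}$ is the whole space.

*Induction.* Put $X_l=v_{l+1}^\top Q_lv_{l+1}$. Substituting the coupling and conditioning on $\mathcal F_l$ gives
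$$\mathbb EX_{l-1}\le\frac2B\,\mathbb E\big[\|P_lv_{l+1}\|^2\,\mathrm{Tr}\,Q_{l-1}\big]+2\,\mathbb E\big[\|Q_{l-1}\|\,X_l\big].$$
The operator norms of the Gaussian blocks have bounded moments of every order, and $\|\Delta_l\|\le\|G_l\|+\|\tilde G_l\|$. So $\|P_l\|$, $\|v_l\|$, $\|Q_l\|$ and $\mathrm{Tr}\,Q_l/B$ also have bounded moments of every order. By uniform integrability, the first term tends to zero, and the second does so whenever $\mathbb EX_l\to0$.

Starting from $X_{l^*}=0$, we reach $\mathbb EX_0\to0$. Since $X_0=\langle\hat u_{I_0}/\sqrt N,v_1\rangle^2$, the lemma follows. ∎

We can now prove (2). Pass to a subsequence along which $\mathrm{Err}$ tends to its lower limit. We have $N^{-1}\sum_i\phi_i^2\le\lambda^{-2}$. Along a further subsequence, $N^{-1}\sum_i\phi_i\delta_{\lambda_i}$ therefore converges weakly to $\phi\,d\nu$ for some $\phi\in L^2(\nu)$. The same bound extends the convergence to piecewise continuous test functions, as $\nu$ has no atoms.

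For each $k\ge0$, let $F_k$ be a finite linear combination of indicators of boxes in $E^{k+1}$ whose sides have pairwise disjoint closures. Assume that only finitely many $F_k$ are nonzero. Consider the test vector
$$Y=F_0(H)g+\sum_{k\ge1}\frac1{\zeta_kB^k}\sum_{\mathbf i}F_k(\lambda_{i_0},\dots,\lambda_{i_k})\sum_{w\text{ admissible}}\ \sum_{\boldsymbol\alpha\in w}\mathrm{He}_{\mathbf i\boldsymbol\alpha}\,g_{i_k}e_{i_0}.$$

Terms with different $k$ have different Hermite degrees and are orthogonal. If the $\alpha_j$ are distinct, the variables in $\mathrm{He}_{\mathbf i\boldsymbol\alpha}$ form a simple path from $i_0$, and this path determines $(\mathbf i,\boldsymbol\alpha)$. The corresponding vectors $\mathrm{He}_{\mathbf i\boldsymbol\alpha}g_{i_k}e_{i_0}$ are thus orthonormal. The remaining terms form a fraction $O(1/N)$ of the total. Each has bounded norm and is correlated with only $O(1)$ other terms. Consequently,
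$$\frac1N\mathbb E\|Y\|^2\to\|F_0\|^2+\sum_{k\ge1}\frac{c^k}{\zeta_k}\|F_k\|^2 .$$

The terms with $k\ge1$ are orthogonal to $u^\star$. In their inner product with $\hat u$, Lemma 3 lets us add the inadmissible words, after which Lemma 2 applies. On each box, the divided difference is linear in $\phi$ with continuous coefficients, so we may pass to the limit:
$$\frac1N\mathbb E\langle\hat u-u^\star,Y\rangle\to\langle\phi-\phi^\star,F_0\rangle+\sum_{k\ge1}\frac{c^k}{\zeta_k}\langle\phi^{[k]},F_k\rangle .$$

Now use $\|\hat u-u^\star\|^2\ge2\langle\hat u-u^\star,Y\rangle-\|Y\|^2$ and take the supremum over the $F_k$. The boxes exhaust $E^{k+1}$ up to the diagonals, which are null sets. The supremum is therefore the expression in braces in (2). ∎

### A.2 Analytic continuation

We first record the shape of $\Omega$. The function $D$ is lower semicontinuous, is real-analytic off $E$, and vanishes at infinity. The assumption on the density gives $D=\infty$ on $E\setminus\{0\}$, and $D(0)=1>1/c$. Thus $\Omega$ is open and bounded, and it contains $E$.

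Off the real axis, $D$ decreases in $|\mathrm{Im}\,z|$ with nonzero derivative. On $\mathbb R\setminus E$, it decreases away from $E$, again with nonzero derivative. Hence $\Omega$ is symmetric and simply connected, and its boundary is the real-analytic Jordan curve $\{cD=1\}$. Also, $\overline{\Omega_{c'}}\subset\Omega_c$ for $1<c'<c$, and these smaller regions exhaust $\Omega_c$.

**Lemma 4.** *If $\mathcal N^2:=\|\phi\|^2+\mathcal V_c(\phi)<\infty$, then $\phi$ agrees $\nu$-almost everywhere with a function holomorphic in $\Omega_c$. On each compact subset of $\Omega_c$, this function is bounded by $C\mathcal N$, with $C$ independent of $\phi$.*

*Proof.* We interpolate $\phi$ at random nodes. Since all nodes are at most $b$, for every $k\ge0$ we have
$$\int\phi[s_0,\dots,s_k]^2\prod_{j=0}^ks_j^2\,d\nu^{k+1}\le b^2c^{-k}\mathcal N^2.\tag{4}$$
Let $f$ be a probability density with respect to $\nu$ such that $f(s)/s$ is bounded. Put
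$$\vartheta_f(z)=\frac1c\int f(s)^2\frac{|z-s|^2}{s^2}\,d\nu(s),\qquad O_f=\{\vartheta_f<1\}.$$
The open sets $O_f$ cover $\Omega_c$. Indeed, for $z\in\Omega_c$ take $f\propto s^2/(|z-s|^2+\delta)$. Then $1/\vartheta_f(z)\ge c\int s^2/(|z-s|^2+\delta)\,d\nu$, which exceeds one for small $\delta$.

Let $\ell_k^f$ be the expected interpolating polynomial of $\phi$ at $k$ independent nodes with law $f\,d\nu$, and let $\ell_0^f=0$. Newton's formula, the Cauchy–Schwarz inequality and (4) give
$$|\ell^f_{k+1}(z)-\ell^f_k(z)|=\Big|\mathbb E\,\phi[s_0,\dots,s_k]\prod_{j<k}(z-s_j)\Big|\le C_f\,\mathcal N\,\vartheta_f(z)^{k/2}.$$
The same estimate shows that these expectations exist. So $\ell_k^f$ converges locally uniformly on $O_f$, and its limit is locally bounded by $C\mathcal N$.

The limits for two densities $f,f'$ agree on $O_f\cap O_{f'}$. To see this, replace the nodes one at a time. If $A$ is the set of unchanged nodes, replacing $x$ by $x'$ changes the interpolant at $z$ by $(x'-x)\,\phi[A,x,x']\prod_{s\in A}(z-s)$. By (4),
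$$|\ell_k^f(z)-\ell_k^{f'}(z)|\le C\mathcal N\,k\,\max(\vartheta_f(z),\vartheta_{f'}(z))^{(k-1)/2}\to0 .$$

Finally, $\phi(x)-\ell_k^f(x)=\mathbb E\,\phi[x,s_0,\dots,s_{k-1}]\prod_{j<k}(x-s_j)$. By (4) once more, $\int x^2|\phi-\ell_k^f|^2d\nu\to0$ over compact subsets of $E\cap O_f$. The limit therefore extends $\phi$. ∎

### A.3 Proof of Lemma 1

Set
$$h(z)=z\Big(1+c\int\frac{s\,d\nu(s)}{z-s}\Big),\qquad \psi_z(t)=\frac{h(z)}{h(z)-t},\qquad \phi_z(s)=\frac z{z-s}.$$
We use the anisotropic Marchenko–Pastur law (Rubio & Mestre, 2011, Theorem 1). For large negative $z$ and any deterministic unit vectors $v_N$, it gives $v_N^\top(\psi_z(\tilde H)-\phi_z(H))v_N\to0$ almost surely.

Define a linear map $K$ on polynomials by requiring $K\psi_z=\phi_z$ as series in $1/z$. Since $h(z)=z+O(1)$, this map preserves degrees and leading coefficients, so it is invertible. The norm $\|\tilde H\|$ is asymptotically bounded and has bounded moments. Comparing coefficients in the cited law therefore gives $\|\mathbb E\chi(\tilde H)-(K\chi)(H)\|\to0$ for every polynomial $\chi$. Both limits in the lemma follow with $\psi=K^{-1}\phi$ and $v_\phi=K(\psi^2)-\phi^2$.

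To compute $v_\phi$, let $m_j=\int s^j(z-s)^{-1}(z'-s)^{-1}d\nu(s)$. Then
$$h(z)=z(1-cm_2+cz'm_1),\qquad h(z)-h(z')=(z-z')(1-cm_2).$$
Applying $K$ to the identity $(h(z)-h(z'))\psi_z\psi_{z'}=h(z)\psi_{z'}-h(z')\psi_z$ gives
$$K(\psi_z\psi_{z'})(s)=\phi_z(s)\phi_{z'}(s)\Big(1+\frac{csm_1}{1-cm_2}\Big).$$
The polynomials $\phi$ and $\psi$ are the constant terms in $z$ of $\phi(z)\phi_z$ and $\phi(z)\psi_z$. Hence, integrating over large circles,
$$v_\phi(s)=\oint\!\!\oint\frac{\phi(z)\phi(z')}{(z-s)(z'-s)}\,\frac{csm_1}{1-cm_2}\,\frac{dz\,dz'}{(2\pi i)^2}.$$
Outside $\overline\Omega$, we have $|cm_2|\le c\sqrt{D(z)D(z')}<1$. Both contours can thus be moved to $\Gamma$, which proves the bound on $\max_Ev_\phi$.

Now integrate in $s$ and expand $cm_1^2/(1-cm_2)=\sum_{k\ge1}c^km_1^2m_2^{k-1}$. By the formula
$$\phi[s_0,\dots,s_k]=\oint_\Gamma\frac{\phi(z)}{\prod_j(z-s_j)}\,\frac{dz}{2\pi i},\tag{5}$$
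the $k$-th term contributes $c^k\|\phi^{[k]}\|^2$. ∎

### A.4 Proof of the equality in Theorem 1

For $S=T=1$ we have $\zeta_k=R$, so (2) gives the lower bound.

For the upper bound, take $\phi$ with $\mathcal V_c(\phi)<\infty$ and let $1<c'<c$. Choose a contour $\Gamma\subset\Omega_c$ around $\overline{\Omega_{c'}}$. By Lemma 4 and Runge's theorem, real polynomials approximate $\phi$ uniformly on and inside $\Gamma$. Since $c'D<1$ on $\Gamma$, formula (5) shows that they also approximate $\phi$ in the seminorm $\mathcal V_{c'}^{1/2}$.

By Lemma 1, plain averaging with $N/B\to c'$ then has limiting error arbitrarily close to
$$\|\phi-\phi^\star\|^2+\mathcal V_{c'}(\phi)/R\;\le\;\|\phi-\phi^\star\|^2+\mathcal V_c(\phi)/R .$$
Clipping each message and rounding it to $O(\log N)$ bits per coordinate does not change the limit. Letting $c'\uparrow c$ slowly with $N$, along a minimizing sequence of functions $\phi$, completes the proof. ∎

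### A.5 Proof of Theorem 2

Let $\xi$ map $\Omega\setminus E$ conformally onto an annulus $1<|\xi|<\varrho$, with $E$ corresponding to the inner circle. By symmetry, we can arrange that $\xi(\bar z)=\overline{\xi(z)}$. For $-\lambda\in\overline\Omega$, we then have $\omega=\log|\xi(-\lambda)|/\log\varrho$.

**Lower bound.** Suppose that the expression in braces in (2) equals $\epsilon^2\le\lambda^{-2}$ for some $\phi$. We bound $\epsilon$ from below.

The integral of $\phi^{[1]}$ over a fixed box with separated sides is a continuous linear functional on $L^2(\nu)$, and it is nonzero at $\phi^\star$. Hence $1\le C(\epsilon+\|\phi^{[1]}\|)\le C\epsilon\sqrt{RST}$. This gives $\epsilon^2\ge R^{-1-o(1)}$, which settles the case $\omega=1$.

Now let $-\lambda\in\Omega$. Fix $\varrho'$ with $|\xi(-\lambda)|<\varrho'<\varrho$, and put $\Omega'=E\cup\{|\xi|<\varrho'\}$. For $\theta$ close to one, $\overline{\Omega'}\subset\Omega_{\theta c}$. By (1),
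$$\mathcal V_{\theta c}(\phi)\le R^S(1-\theta)^{-ST}\epsilon^2.\tag{6}$$
By Lemma 4, the residual $\rho(z)=1-(z+\lambda)\phi(z)$ is holomorphic near $\overline{\Omega'}$. It satisfies
$$\rho(-\lambda)=1,\qquad\|\rho\|\le C\epsilon,\qquad\sup_{\Omega'}|\rho|\le C\big(1+\epsilon R^{S/2+o(1)}\big).$$

Consider the harmonic measure of $\Omega'\setminus E$ seen from $-\lambda$. It gives mass $\omega'=\log|\xi(-\lambda)|/\log\varrho'$ to the outer boundary. Let $\varpi$ be its part on $E$. Subharmonicity of $\log|\rho|$ and Jensen's inequality yield
$$1\le\Big(\sup_{\Omega'}|\rho|\Big)^{\omega'}\Big(\frac1{1-\omega'}\int|\rho|^{1/4}d\varpi\Big)^{4(1-\omega')}.\tag{7}$$
Comparison with $\mathbb C\setminus E$ bounds the density of $\varpi$ by $C\,\mathrm{dist}(s,\{a,b\})^{-1/2}$. By Hölder's inequality and the assumption on $\nu$,
$$\int|\rho|^{1/4}d\varpi\le C\|\rho\|^{1/4}\Big(\int_E\mathrm{dist}(s,\{a,b\})^{-5/7}ds\Big)^{7/8}\le C\epsilon^{1/4}.$$
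Thus $1\le C\epsilon^{1-\omega'}(1+\epsilon R^{S/2+o(1)})^{\omega'}$, and so $\epsilon^2\ge R^{-S\omega'-o(1)}$. Letting $\varrho'\uparrow\varrho$ gives the required bound.

**Upper bound.** If $-\lambda\notin\overline\Omega$, choose $\Gamma$ with $-\lambda$ outside it. Approximate $\phi^\star$ by polynomials on and inside $\Gamma$. By Lemma 1, one round gives error $O(1/R)$.

Let $-\lambda\in\overline\Omega$. The function $\xi^m+\xi^{-m}$ has the same real boundary values on both sides of $E$. It is therefore holomorphic in $\Omega$, and it is bounded by 2 on $E$. By Schwarz reflection, it also extends across $\partial\Omega$.

Take $\Gamma=\{|\xi|=\varrho+\delta\}$ with $\delta$ small. Approximate $\xi^m+\xi^{-m}$ by a real polynomial using Runge's theorem, and normalize at $-\lambda$. For large $m$, this gives a polynomial $q$ with $q(-\lambda)=1$ and
$$\max_E|q|\le q_E:=3|\xi(-\lambda)|^{-m}<1,\qquad\max_\Gamma|q|\le q_\Gamma:=q_E(\varrho+\delta)^m .$$
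The ratio $\omega''=\log(1/q_E)/\log(q_\Gamma/q_E)$ is arbitrarily close to $\omega$ for small $\delta$ and large $m$. Fix these parameters, and run the method of Section 4 with
$$J=\big\lceil\log\sqrt R\,/\log(q_\Gamma/q_E)\big\rceil .$$
Then $q_E^J\le R^{-\omega''/2}$, and the bias in (3) is at most $q_E^{SJ}/\lambda$.

Vector $j$ is multiplied by $S$ independent random matrices. By Lemma 1, as $N\to\infty$, each matrix is the sum of a mean of norm at most $Cq_E^j$ and a centered part $\Xi$ with $\|\mathbb E\Xi^2\|^{1/2}\le Cq_\Gamma^j/\sqrt R$. For $j<J$, we have $q_\Gamma^j/\sqrt R\le q_E^j$. Expanding the product bounds the normalized root mean squared noise in vector $j$ by
$$C\,q_E^{(S-1)j}q_\Gamma^j/\sqrt R\;\le\;C\max\big(R^{-1/2},\,q_E^{SJ}\big).$$
The last inequality holds because the left side is geometric in $j$ and $q_\Gamma^J/\sqrt R\le Cq_E^J$.

Summing over $j$ gives $\limsup_N\mathrm{Err}\le CJ^2R^{-\min(1,S\omega'')}$. As before, rounding the messages has no effect on the limit. Since $J=O(\log R)$, the theorem follows. ∎

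### A.6 Proofs of the corollaries

**Corollary 1.** The inequality $|z-s|\le|z|+s$ shows that $\Omega$ contains the disc $|z|<\lambda_c$. Also, $E$ contains $[0,\lambda_c]$. So $\omega$ is at most the harmonic measure of the circle in this slit disc. Mapping by $\sqrt z$ onto a half-disc shows that this measure is $\frac4\pi\arctan\sqrt{\lambda/\lambda_c}$.

Conversely, a path that hits $(-\infty,-\lambda_c]$ before $[0,\infty)$ leaves $\Omega$ before hitting $E$. The substitution $z=-\lambda_c\sin^2t$ shows that this event has probability $\frac2\pi\arcsin\sqrt{\lambda/\lambda_c}$. It remains to use $\arctan x\le x\le\arcsin x$. ∎

**Corollary 2.** Constants here depend only on $\nu$ and $c$. Fix $\theta\in(1/c,1)$. Choose $r>0$ so that the closed disc $|z|\le r$ lies in $\Omega_{\theta c}$ and the density of $\nu$ is bounded away from zero on $[0,r]$.

Theorem 1 provides a function $\phi$ for which the expression in braces in (2) is below $\varepsilon^2/\lambda$. Define $\rho$ as in A.5. By (6) and Lemma 4,
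$$\sup_{|z|\le r}|\rho|^2\le C\lambda^{-2}R^S(1-\theta)^{-ST}.$$
The bias term gives
$$\int_0^{r/\lambda}\frac{|\rho(\lambda x)|^2}{(1+x)^2}\,dx\le C\varepsilon^2 .$$

Apply (7) in the disc slit along $[0,r]$. The circle has harmonic measure $\omega'\le C\sqrt\lambda\le1/2$. Comparison with $\mathbb C\setminus[0,\infty)$ gives $d\varpi\le dx/(\pi\sqrt x(1+x))$ in the variable $x=s/\lambda$. Hölder's inequality then yields
$$\int|\rho|^{1/4}d\varpi\le C\varepsilon^{1/4}\Big(\int_0^\infty x^{-4/7}(1+x)^{-6/7}dx\Big)^{7/8}\le C\varepsilon^{1/4}.$$
Taking logarithms in (7), we obtain for small $\varepsilon$
$$\log(1/\varepsilon)\le C\sqrt\lambda\,\big(S\log R+ST+\log(1/\lambda)\big).$$
For small $\lambda$, the last term is absorbed by the left side. ∎
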